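# A Short Proof of Global Convergence for Opponent Strategy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that sees only part of each play of a game can estimate its opponent's strategy by expectation-maximization (EM). Nguyen, Seo, and Wang prove that their EM method, Observation-Induced Strategy Reconstruction (OISR), converges to the global maximum-a-posteriori value under a positive coherent prior. We give a short proof of this theorem. Its main step evaluates the objective at action weights that need not sum to one: no strategy, after multiplication by the ratio of the current iterate to the next, scores higher than the current iterate. These ratios cancel in a geometric mean, so Hölder's inequality finishes the proof. The argument needs no divergence potential and no optimality conditions. It also recovers the original convergence rate, with $B_0/(k+1)$ in place of $B_0/k$. We add a brief proof of the accompanying theorem on asymptotic observational equivalence.

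## 1 Introduction

In poker and in negotiation, a player often sees what the opponent did without learning what the opponent knew. Estimating the opponent's strategy from repeated play is therefore a missing-data problem, and EM [5] is a natural way to solve it. EM never lowers its objective, but in general it can stall below the maximum.

We study the main optimization theorem of Nguyen, Seo, and Wang [7, Theorem 1], which rules this out for OISR. They consider a finite game with perfect recall and a Dirichlet prior that is *coherent*: each action carries at least as much pseudocount as the decisions immediately after it. They show that EM converges to the optimal maximum-a-posteriori (MAP) value from every positive starting point, and they give an explicit rate.

Their proof represents the prior as a population of imaginary plays. It shows that an optimum is a fixed point of EM and uses the expected counts there to define a weighted Kullback–Leibler (KL) potential. It then compares divergences at three levels: actions, complete sequences, and posteriors given an observation. These comparisons use the chain rule for relative entropy and the log-sum inequality. Monotonicity of EM is a separate ingredient.

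We replace these steps with one inequality. Let $J_n$ be the objective, let $\sigma^+$ be the EM update of $\sigma$, and let $\pi$ be any positive strategy. Then, with entrywise operations,

$$J_n(\pi\sigma/\sigma^+)\le J_n(\sigma).$$

The proof is $\log u\le u-1$ and a rearrangement of sums. Taking geometric means gives both monotonicity and global convergence. The hypotheses are those of [7], and we use none of that paper's results. Appendices A.1 and A.2 contain the whole proof, and Appendix A.3 derives the rate. Section 4 treats the other theorem of [7], on statistical consistency, by a standard Hellinger-distance argument.

### 1.1 Related Work

*Potential-based analyses.* On a single probability simplex, EM for mixture weights is Cover's algorithm [3]. The KL-potential approach to its convergence goes back to Csiszár and Tusnády [4]. Zhao [10] obtains a last-iterate rate from a short argument that combines this potential with the optimality conditions and Cover's ascent bound. The closest work to ours is [7, Appendix B], which carries the potential approach to a tree of information sets, each normalized separately. It is the only earlier proof of the theorem that we know. We take from it the model, the coherence condition, the initialization, and the idea of collecting prior terms by sequence.

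*Limit-point analyses.* The classical approach of Wu [9] uses ascent, compactness, and continuity to show that limit points of EM are stationary. Together with concavity in realization weights, it offers another route to the limit, but it gives no rate. Our inequality makes those steps unnecessary. In particular, at a fixed point it already reads $J_n(\pi)\le J_n(\sigma)$.

*Averaging multiplicative updates.* We borrow the pattern of averaging and then telescoping from Cohen, Cousins, Lee, and Yang [2], who apply it to log leverage scores at the arithmetic mean of the iterates. We apply it to the objective at a geometric mean of auxiliary points, and obtain a bound on the last iterate. The convexity in logarithmic coordinates that we use is classical [6]. It also underlies the mirror-descent analysis of Chu and Li [1] on the simplex.

## 2 Problem Formulation

*Strategies and realization weights.* A learner repeatedly plays a finite, two-player extensive-form game with perfect recall. An opponent strategy $\sigma$ assigns a distribution $\sigma(\cdot\mid I)$ on the actions $A(I)$ to each opponent information set $I$. A *sequence* lists the pairs $(I,a)$ chosen by the opponent along a history. Perfect recall gives each $I$ a unique preceding sequence $\rho(I)$, and $Ia$ denotes its extension by $(I,a)$. The *realization weight* of a sequence $s$ is

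$$y_s(\sigma):=\prod_{(I,a)\in s}\sigma(a\mid I),\qquad y_\emptyset(\sigma)=1.$$

*Observations and likelihood.* Each play ends with an observation $o$ from a finite set $U$, and $o$ includes the learner's own decisions. Let

$$f_o(\sigma):=\sum_{z\text{ yields }o}p_{\mathrm{chance}}(z)\,y_{s(z)}(\sigma).$$

Here $z$ ranges over terminal histories, $p_{\mathrm{chance}}(z)$ is the product of the chance probabilities along $z$, and $s(z)$ is the opponent's sequence. The learner's strategy in play $t$ may depend on earlier plays. Let $b_t(o)$ be the product of the probabilities it gives to the learner's decisions in $o$. Against $\sigma$, the conditional probability of observing $o$ in play $t$ is $b_t(o)f_o(\sigma)$.

Given observations $o_1,\dots,o_n$, group plays with identical likelihoods into types $j$ with multiplicities $n_j$. The log likelihood is

$$\ell_n(\sigma):=\sum_{t=1}^n\log\bigl(b_t(o_t)f_{o_t}(\sigma)\bigr)=\sum_jn_j\log q_j(\sigma),\qquad q_j(\sigma)=\sum_sC_{j,s}\,y_s(\sigma),$$

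for a known nonnegative matrix $C$. A sequence $s$ is an *endpoint* if its column of $C$ is nonzero.

*Objective and prior.* Fix positive pseudocounts $\lambda(I,a)$ with totals $\lambda(I):=\sum_a\lambda(I,a)$. The MAP objective and its optimal value are

$$J_n(\sigma):=\ell_n(\sigma)+\sum_I\sum_{a\in A(I)}\lambda(I,a)\log\sigma(a\mid I),\qquad J_n^*:=\max_\sigma J_n(\sigma).$$

The prior terms at $I$ are maximized by the *prior mode* $\sigma^{\mathrm{def}}(a\mid I):=\lambda(I,a)/\lambda(I)$. The prior is *coherent* if

$$\lambda(I,a)\ge\sum_{I':\,\rho(I')=Ia}\lambda(I')\qquad\text{for all }I\text{ and }a\in A(I).\tag{1}$$

## 3 Observation-Induced Strategy Reconstruction

*Compact representation.* An information set is *retained* if it occurs on a terminal history compatible with a recorded observation. As in [7], we assume that some information set is retained, since otherwise $\sigma^{\mathrm{def}}$ is already optimal. The retained sequences are $\emptyset$ and the sequences $Ia$ with $I$ retained. They include every endpoint and are closed under taking prefixes.

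The other information sets do not enter $\ell_n$, so it is optimal to play the prior modes there. We call a strategy that does so a *model*. From now on, sums over $I$ and $s$ range over retained information sets and sequences. For models,

$$J_n(\sigma)=\sum_jn_j\log q_j(\sigma)+P(\sigma)+K,\qquad P(\sigma):=\sum_{I,a}\lambda(I,a)\log\sigma(a\mid I),\tag{2}$$

where $K$ is constant. A zero action probability makes $J_n=-\infty$, so $J_n^*$ is the supremum of $J_n$ over positive models.

*Fitting and monotonicity.* One exact EM iteration maps a positive model $\sigma$ to the positive model $\sigma^+$ given by

$$\gamma_{j,s}:=\frac{C_{j,s}y_s(\sigma)}{q_j(\sigma)},\qquad N(I,a):=\sum_jn_j\sum_{s\ni(I,a)}\gamma_{j,s},\qquad\sigma^+(a\mid I):=\frac{N(I,a)+\lambda(I,a)}{N(I)+\lambda(I)},\tag{3}$$

where $N(I):=\sum_aN(I,a)$. We write $\sigma^{(k)}$ for the model after $k$ iterations.

The formulas for $y_s$, $q_j$, and Eq. (2) make sense for any *positive array* $w=(w(a\mid I))$ indexed by the retained pairs, whether or not its entries sum to one. We use them to define $J_n(w)$. Products, quotients, and powers of arrays are entrywise.

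**Lemma 1 (One-step comparison).** *Let the prior be positive and coherent, and let $C$ have no zero row. Then all positive models $\sigma$ and $\pi$ satisfy*

$$J_n(\pi\sigma/\sigma^+)\le J_n(\sigma).$$

Appendix A.1 proves the lemma. The choice $\pi=\sigma$ leads to monotonicity, and a general $\pi$ leads to the main theorem.

*Optimization guarantees.* The following is Theorem 1 of [7], which we prove in Appendix A.2.

**Theorem 1 (MAP optimization).** *Let $n\ge1$, let the prior be positive and coherent, and let $C$ have no zero row. From any positive model $\sigma^{(0)}$, the exact EM iterates satisfy*

$$\lim_{k\to\infty}J_n(\sigma^{(k)})=J_n^*.$$

For an explicit rate, we use the initialization of [7]. Let $x$ be the realization weights of a strategy whose smallest endpoint weight is as large as possible, and call that weight $1/\Gamma$. Let $\tau:=\sum_{I:\,\rho(I)=\emptyset}\lambda(I)>0$, and set

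$$y^{(0)}:=\frac{nx+\tau\,y(\sigma^{\mathrm{def}})}{n+\tau},\qquad\sigma^{(0)}(a\mid I):=\frac{y^{(0)}_{Ia}}{y^{(0)}_{\rho(I)}}.\tag{4}$$

Averaging preserves the identities $y_\emptyset=1$ and $\sum_ay_{Ia}=y_{\rho(I)}$, so $\sigma^{(0)}$ is a positive model with realization weights $y^{(0)}$.

**Lemma 2 (Convergence rate).** *In the setting of Theorem 1, the iterates started from Eq. (4) satisfy, for all $k\ge0$,*

$$0\le J_n^*-J_n(\sigma^{(k)})\le\frac{B_0}{k+1},\qquad B_0:=n\log\Gamma+n\log(1+\tau/n)+\tau\log(1+n/\tau).$$

This implies the bound $B_0/k$ of [7, Lemma 2]. The proof is in Appendix A.3.

## 4 Statistical Guarantees

Now let a fixed opponent strategy $\sigma^*$ generate the plays. We require a constant $\theta>0$ such that, almost surely, for all large $n$,

$$\bar b_n(o):=\frac1n\sum_{t=1}^nb_t(o)\ge\theta\qquad\text{for every }o\in U.\tag{5}$$

The exploration condition of [7] imposes this bound on every learner sequence, so it implies Eq. (5).

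*Asymptotic observational equivalence.* The next statement is Theorem 2 of [7].

**Theorem 2 (Asymptotic observational equivalence).** *Assume Eq. (5). Let $\widehat\sigma_n$ be strategies fitted to the first $n$ plays such that $\ell_n(\widehat\sigma_n)\ge\ell_n(\sigma^*)-o(n)$ almost surely. Then, almost surely, $f_o(\widehat\sigma_n)\to f_o(\sigma^*)$ for all $o\in U$.*

Appendix B proves it by the usual Hellinger argument for maximum likelihood (see van de Geer [8]). One computation takes the place of the two KL limits, Pinsker's inequality, and the triangle inequality used in [7].

*Application to OISR.* As in [7], the optimization and statistical guarantees combine.

**Corollary 1.** *Assume Eq. (5) and fix a positive coherent prior. Let $\widehat\sigma_n$ result from $k_n\to\infty$ exact EM iterations started from Eq. (4). Then, almost surely, $f_o(\widehat\sigma_n)\to f_o(\sigma^*)$ for all $o\in U$.*

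*Proof.* Almost surely, every recorded observation has positive likelihood under $\sigma^*$, so $C$ has no zero row. The value $1/\Gamma$ is at least the smallest realization weight of $\sigma^{\mathrm{def}}$ in the game, and $\tau$ is at most the total pseudocount. Hence $B_0\le n\log\Gamma+\tau+n=O(n)$, and Lemma 2 gives an optimization gap of $o(n)$.

Fix $\varepsilon\in(0,1)$ and let $\pi:=(1-\varepsilon)\sigma^*+\varepsilon\sigma^{\mathrm{def}}$ at every information set. Its log prior is a finite constant, and $y_s(\pi)\ge(1-\varepsilon)^Dy_s(\sigma^*)$, where $D$ bounds the length of a sequence. Since log-prior terms are nonpositive,

$$\ell_n(\widehat\sigma_n)\ge J_n(\widehat\sigma_n)\ge J_n(\pi)-o(n)\ge\ell_n(\sigma^*)+nD\log(1-\varepsilon)-o(n).$$

As $\varepsilon$ is arbitrary, Theorem 2 applies. ∎

## 5 Conclusion and Discussion

Global convergence of OISR follows from a one-step comparison and Hölder's inequality once the objective is evaluated at unnormalized action weights. Perfect recall and coherence enter the convergence proof only through that comparison. The rest of the argument applies to any iteration on positive models that satisfies the inequality of Lemma 1, provided that the objective is coordinatewise nondecreasing and convex in logarithmic coordinates. It would be useful to know which other latent-variable models admit such a comparison.

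## A Supplemental Details for Section 3: Optimization Guarantees

### A.1 Proof of Lemma 1

For any numbers $\varphi_s\ge0$, collecting the coefficient of each $\varphi_s$ and applying Eq. (1) gives

$$\sum_{I,a}\lambda(I,a)\bigl(\varphi_{Ia}-\varphi_{\rho(I)}\bigr)=\sum_{I,a}\Bigl(\lambda(I,a)-\sum_{I':\,\rho(I')=Ia}\lambda(I')\Bigr)\varphi_{Ia}-\tau\varphi_\emptyset\ \ge\ -\tau\varphi_\emptyset.\tag{6}$$

Restricting the inner sum to retained $I'$ only makes it smaller, so Eq. (1) still applies.

Put $w:=\pi/\sigma^+$ and $r_s:=y_s(w)$, so that $r_\emptyset=1$ and $r_{Ia}=r_{\rho(I)}w(a\mid I)$. We bound the prior and the likelihood by $\log u\le u-1$. For the prior, take $\varphi_s:=r_s-1-\log r_s\ge0$ in Eq. (6). Since $\varphi_\emptyset=0$,

$$P(\sigma w)-P(\sigma)=\sum_{I,a}\lambda(I,a)\bigl(\log r_{Ia}-\log r_{\rho(I)}\bigr)\le\sum_{I,a}\lambda(I,a)\bigl(r_{Ia}-r_{\rho(I)}\bigr).$$

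For the likelihood, use $\sum_s\gamma_{j,s}=1$ and the telescoping sum $r_s-1=\sum_{(I,a)\in s}(r_{Ia}-r_{\rho(I)})$:

$$\ell_n(\sigma w)-\ell_n(\sigma)=\sum_jn_j\log\sum_s\gamma_{j,s}r_s\le\sum_{j,s}n_j\gamma_{j,s}(r_s-1)=\sum_{I,a}N(I,a)\bigl(r_{Ia}-r_{\rho(I)}\bigr).$$

Add the two bounds and substitute $N(I,a)+\lambda(I,a)=(N(I)+\lambda(I))\,\sigma^+(a\mid I)$ from Eq. (3):

$$J_n(\sigma w)-J_n(\sigma)\le\sum_I\bigl(N(I)+\lambda(I)\bigr)\,r_{\rho(I)}\sum_a\bigl(\pi(a\mid I)-\sigma^+(a\mid I)\bigr)=0.\qquad∎$$

### A.2 Proof of Theorem 1

Let $g:=(w_1\cdots w_m)^{1/m}$ be a geometric mean of positive arrays. Hölder's inequality gives

$$q_j(g)=\sum_s\prod_l\bigl(C_{j,s}y_s(w_l)\bigr)^{1/m}\le\prod_lq_j(w_l)^{1/m},$$

and $P(g)$ is the average of the $P(w_l)$. Hence

$$J_n(g)\le\frac1m\sum_{l=1}^mJ_n(w_l).\tag{7}$$

*Monotonicity.* The model $\sigma$ is the geometric mean of $\sigma^+$ and $\sigma^2/\sigma^+$. Eq. (7) and Lemma 1 with $\pi=\sigma$ give $2J_n(\sigma)\le J_n(\sigma^+)+J_n(\sigma)$. Thus $J_n(\sigma^{(k)})$ is nondecreasing in $k$.

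*Global convergence.* Fix a positive model $\pi$. By Lemma 1 and monotonicity, each array $\pi\sigma^{(l)}/\sigma^{(l+1)}$ with $0\le l\le k$ has objective at most $J_n(\sigma^{(k)})$. By Eq. (7), so does their geometric mean, in which the intermediate iterates cancel:

$$J_n(\pi g_k)\le J_n(\sigma^{(k)}),\qquad g_k:=\bigl(\sigma^{(0)}/\sigma^{(k+1)}\bigr)^{1/(k+1)}.\tag{8}$$

Probabilities are at most one, so $g_k\ge(\sigma^{(0)})^{1/(k+1)}$, and this lower bound tends to one in every entry. Since $J_n$ is continuous and nondecreasing in each entry, $\lim_kJ_n(\sigma^{(k)})\ge J_n(\pi)$. Taking the supremum over $\pi$ proves the theorem. ∎

### A.3 Proof of Lemma 2

We bound the left side of Eq. (8) from below. At an endpoint $s$, Eq. (4) gives $y_s^{(0)}\ge1/(\Gamma(1+\tau/n))$, while $y_s(\sigma^{(k+1)})\le1$. Since $y_s(\pi g_k)=y_s(\pi)y_s(g_k)$, it follows that

$$\ell_n(\pi g_k)-\ell_n(\pi)\ge-\frac{n\log\Gamma+n\log(1+\tau/n)}{k+1}.$$

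Eq. (4) also makes $\varphi_s:=\log\bigl((1+n/\tau)\,y_s^{(0)}/y_s(\sigma^{\mathrm{def}})\bigr)$ nonnegative. With this choice, Eq. (6) reads $P(\sigma^{(0)})-P(\sigma^{\mathrm{def}})\ge-\tau\log(1+n/\tau)$. As $\sigma^{\mathrm{def}}$ maximizes $P$ among models,

$$P(\pi g_k)-P(\pi)=\frac{P(\sigma^{(0)})-P(\sigma^{(k+1)})}{k+1}\ge-\frac{\tau\log(1+n/\tau)}{k+1}.$$

Adding the two bounds and using Eq. (8) gives $J_n(\sigma^{(k)})\ge J_n(\pi)-B_0/(k+1)$. Take the supremum over $\pi$. ∎

## B Supplemental Details for Section 4: Proof of Theorem 2

Write $f_o^*:=f_o(\sigma^*)$ and $\widehat f_o:=f_o(\widehat\sigma_n)$, and let $e_n(o)$ be the fraction of the first $n$ plays that yield $o$. Averages of uniformly bounded martingale differences tend to zero almost surely. Applied to $\mathbf 1\{o_t=o\}-b_t(o)f_o^*$, this gives $e_n(o)-\bar b_n(o)f_o^*\to0$.

Almost surely, only observations in $U_+:=\{o:f_o^*>0\}$ occur. On this finite set, the ratios $\widehat f_o/f_o^*$ are bounded uniformly in $n$. Using $\log u\le2(\sqrt u-1)$, we therefore have, almost surely,

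$$\begin{aligned}
\frac{\ell_n(\widehat\sigma_n)-\ell_n(\sigma^*)}{n}
&\le2\sum_{o\in U_+}e_n(o)\sqrt{\widehat f_o/f_o^*}-2\\
&=2\sum_{o\in U}\bar b_n(o)\sqrt{\widehat f_of_o^*}-2+o(1)\\
&=-\sum_{o\in U}\bar b_n(o)\Bigl(\sqrt{\widehat f_o}-\sqrt{f_o^*}\Bigr)^2+o(1).
\end{aligned}$$

The last line uses $\sum_o\bar b_n(o)f_o(\sigma)=1$, which holds for every strategy $\sigma$. The left side is at least $-o(1)$ by hypothesis, and eventually every $\bar b_n(o)\ge\theta$. Hence each square tends to zero. ∎
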